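\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\title{The Computational Cost of Estimating a Weak Multidimensional Polynomial Phase Signal, and the Optimality of Slicing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A two-dimensional chirp can be estimated cheaply by fitting its rows and columns. We determine how far this idea extends, and whether it can be beaten, for a phase of degree $p$ observed on $N^d$ points at signal-to-noise ratio $N^{-\sigma}$. For every $\sigma<d$ we construct an estimator that searches only slices of dimension $j=\lfloor\sigma\rfloor+1$ and attains the Cram\'er--Rao bound for all phase coefficients. Its search costs $N^{O(p^{j+1})}$, whereas the least squares grid has $N^{\Theta(p^{d+1})}$ points. For every non-integer $\sigma>1/2$ we prove that any search over polynomial statistics of the data costs $N^{\Omega(p^{j+1})}$. Thus the exponent of the cost gains a factor of order $p$ each time $\sigma$ passes an integer. For strong signals the exponent equals $\sigma$ times the Prouhet--Tarry--Escott number, to within a factor of two. We also find the order of nonlinearity that a single statistic needs; for images below the row threshold it is $p(p+1)(p+2)/(6-3\sigma)$. The lower bounds rest on a new estimate for the number of cancellation-free solutions of Parsell--Vinogradov systems.
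\end{abstract}

\noindent{\bf Keywords:} Cram\'er--Rao bound, grid search, low-degree polynomials, polynomial phase signal, signal-to-noise threshold, Vinogradov mean value.

\section{Introduction}
We study the estimation of the phase $\phi$ in the model
\begin{equation}\label{model}
y(t)=A\,e(\phi(t))+X(t),\qquad t\in\Omega=\{0,\dots,N-1\}^d .
\end{equation}
Here $e(x)=\exp(2\pi ix)$, $A>0$ is the amplitude, $X$ is noise of unit variance, and $\phi$ lies in the space $\cP$ of real polynomials of total degree at most $p$. We write $n=N^d$ for the sample size and $\rho=A^2=N^{-\sigma}$ for the signal-to-noise ratio (SNR). The case $d=p=2$ is the complex form of the chirp model with a product term studied by Shukla, Grover, Kundu and Mitra \cite{SGKM}. Higher degrees and dimensions occur in radar imaging and in models of antenna arrays \cite{DLL}.

The least squares estimator (LSE) is statistically efficient \cite{LK}, but the coefficient of $t^\alpha$ has to be located to within $N^{-|\alpha|}$ before a local method can be used. The initial grid therefore has about $N^{K_d}$ points, where
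\[
K_j=\sum_{\alpha\in\Z_{\ge0}^j,\ |\alpha|\le p}|\alpha|=j\binom{p+j}{j+1}.
\]
For fixed $j$ this is of order $p^{j+1}$. Cheaper methods include phase differencing \cite{PPo,FF}, the cubic phase function \cite{OS1} and phase unwrapping \cite{McK}. Do, Lee and Lozano \cite{DLL} give a linear-time estimator for all $d$ and $p$ that attains the Cram\'er--Rao lower bound (CRLB) at high SNR. These methods need much stronger signals than the LSE. Phase differencing, for instance, multiplies $2^{p-1}$ samples, and its peak rises above the noise only if $n\rho^{2^{p-1}}$ is large.

The approach of \cite{GKM,SGKM} is to fit one-dimensional models to the rows and columns of an image and to combine the fits. The conclusion of \cite{SGKM} suggests that this should extend to phases of higher order. A row, however, carries signal energy $N^{1-\sigma}$, so an individual row fit fails once $\sigma>1$. The whole sample remains informative up to $\sigma=d$. This raises the question of what it costs to go below the row threshold, and whether some other way of combining samples is much cheaper than slicing. We know of no earlier lower bound that addresses this for general degree and dimension.

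We answer the question for \emph{polynomial searches}. These maximise a family of at most $N^\tau$ polynomial statistics, each with at most $N^\tau$ monomials. The class contains the initial searches of least squares, row fitting, phase differencing and the cubic phase function, and it allows any fixed order of nonlinearity and any choice of lags. Our main result is that the least workable exponent satisfies
\[
\tau^*(\sigma)\asymp p^{\lceil\sigma\rceil+1}\qquad\text{for every non-integer }\sigma\in(1/2,d),
\]
with constants depending only on $d$ and $\sigma$. Slicing achieves this order and loses no statistical efficiency. For strong signals we show instead that $\tau^*$ is governed by the Prouhet--Tarry--Escott problem. This gives an efficient estimator that runs in time $O(n\log n)$ at SNR $n^{-\gamma}$ for every $\gamma<1/(p^2+p+1)$, in every dimension.

The proofs draw on several earlier ideas. A search with one statistic is the setting of the low-degree method \cite{KWB}. Our one deep input is the mean value theorem of Guo and Zhang \cite{GZ}, which extends \cite{BDG,Woo}; the role of slices in such mean values appears in \cite{PPW}. That theorem counts all solutions of a Diophantine system, including the diagonal ones, and by itself gives nothing here when $\sigma\le d/2$. The new step is a dimension reduction for solutions without cancelling terms. It uses the Cayley--Bacharach property \cite{EGH}, the bounded-degree closure of \cite{NW}, and a rank bound of Kruskal type (compare \cite{LP}). Non-diagonal solutions with few variables in dimension one were counted in \cite{VW}.

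Section~\ref{method} describes the estimator and Section~\ref{results} states the results. Section~\ref{time} compares costs for images, and Section~\ref{concl} concludes. All proofs are in the appendices.

\section{Estimation Methodology}\label{method}
The phase is identifiable only modulo the lattice $\cP_\Z$ of integer-valued members of $\cP$ \cite{McK,DLL}. This lattice has the basis $\binom t\alpha=\prod_i\binom{t_i}{\alpha_i}$, $|\alpha|\le p$. For a box $B$ put
\[
\|\psi\|_B=\max_B|\psi|,\qquad \dist_B(\psi,\phi)=\min_{z\in\cP_\Z}\|\psi-\phi-z\|_B .
\]
Let $\avg_B$ denote the average over $B$, and let $H_B$ be the least squares projection of functions on $B$ onto $\cP$.

Let $j=\lfloor\sigma\rfloor+1$, fix $0<\varepsilon<j-\sigma$, and put $L=\lceil N^{(\sigma+\varepsilon)/j}\rceil$. A $j$-dimensional cube of side $L$ then carries signal energy at least $N^\varepsilon$. Write $t=(x,v)\in\Z^j\times\Z^{d-j}$.

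\begin{enumerate}
\item[Step-1.] For each $v\in\{0,\dots,p\}^{d-j}$, let $\widehat\psi_v$ maximise
\[
\re\sum_{x\in\{0,\dots,L-1\}^j}y(x,v)\,e(-\psi(x))
\]
over $\psi=\sum_{|\alpha|\le p}\theta_\alpha x^\alpha$ with $\theta_\alpha\in(GL^{|\alpha|})^{-1}\Z\cap[0,1)$. Here $G$ is a large constant integer.

\item[Step-2.] Form $\sum_{v'}\widehat\psi_{v'}(x)\ell_{v'}(v)$, where the $\ell_{v'}$ are the tensor Lagrange polynomials of $\{0,\dots,p\}^{d-j}$. Expand it in the binomial basis and delete the terms of total degree above $p$. Call the result $\psi$.

\item[Step-3.] Start from $B=\{0,\dots,L-1\}^j\times\{0,\dots,p\}^{d-j}$. Repeatedly double the sides of $B$, capping them at $N$, and after each doubling apply
\begin{equation}\label{update}
\widehat A=\re\avg_B\,y\,e(-\psi),\qquad
\psi\leftarrow\psi+\frac{1}{2\pi\widehat A}\,H_B\im\big(y\,e(-\psi)\big).
\end{equation}
When $B=\Omega$, apply \eqref{update} a further $\lceil\log_2n\rceil+1$ times and return $\widehat\phi=\psi$.
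\end{enumerate}

Unlike the regression in \cite{SGKM}, Step-2 uses the constant term of each slice and respects the wrapping of the coefficients. The update \eqref{update} is a refinement of the usual dechirp-and-regress kind \cite{OS2}.

Strong signals allow a different start. Let $P=P(p)$ be the least size of two distinct multisets of integers with equal power sums of orders $0,\dots,p$. This is the Prouhet--Tarry--Escott number. It satisfies
\[
p+1\le P\le p(p+1)/2+1,
\]
and $P=p+1$ for $p\le9$ and for $p=11$ \cite[Ch.~11]{Bor}. The difference of the two multisets gives integers $c_0,\dots,c_b$ with
\begin{equation}\label{pte}
m:=c_0>0,\qquad \sum_a|c_a|=2P,\qquad \sum_ac_a\psi(a)=0\quad\text{whenever }\deg\psi\le p .
\end{equation}
Write $y^{[l]}=y^l$ for $l\ge0$ and $y^{[l]}=\bar y^{\,|l|}$ for $l<0$.

\begin{enumerate}
\item[Step-$1'$.] For $x\in2^l\{0,\dots,p\}^d$ and $0\le l\le\log_2(N/2p)$, compute
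\[
Z(x)=\avg_{h\in\{1,\dots,\lfloor N/3b\rfloor\}^d}\ \prod_{a=1}^b y(x+ah)^{[-c_a]} .
\]
Let $\chi$ be the Newton interpolant of $\arg Z/2\pi$ on the grid $l=0$, truncated to total degree $p$. On the grids $l=1,2,\dots$ in turn, reduce $\arg Z/2\pi-\chi$ to $(-\frac12,\frac12]$ and add its least squares fit from $\cP$ to $\chi$. Among the polynomials $\psi=(\chi+z)/m$, $z\in\cP_\Z/m\cP_\Z$, choose one maximising $\re\avg_\Omega y\,e(-\psi)$. Then go to Step-3 with $B=\Omega$.
\end{enumerate}

This start adapts the correction of polynomials along lines \cite{BF}. Lags that solve power-sum equations also occur in polynomial Wigner--Ville distributions \cite{BO}.

\section{Theoretical Results}\label{results}
We work under the following assumptions.

\begin{assump}\label{a1}
The $X(t)$ are independent circular complex Gaussian variables with $\E|X(t)|^2=1$.
\end{assump}
\begin{assump}\label{a2}
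The integers $d\ge1$ and $p\ge2$ and the number $\sigma\in(0,d)$ are fixed, $\rho=N^{-\sigma}$, and $N\to\infty$.
\end{assump}

For $\sigma>d$ the total signal energy tends to zero and estimation is impossible. Constants in $O(\cdot)$ and $\lesssim$ may depend on all fixed parameters, but not on $N$ or $\phi$. A bound containing $N^\epsilon$ holds for every $\epsilon>0$.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, Steps 1--3 use $O\big((N^{(\sigma+\varepsilon)K_j/j}+n)\log n\big)$ arithmetic operations. With probability tending to one, uniformly in $\phi$, there is $z\in\cP_\Z$ such that
\begin{equation}\label{expansion}
\Big\|\widehat\phi-\phi-z-\frac1{2\pi A}H_\Omega\im\big(Xe(-\phi)\big)\Big\|_\Omega\lesssim\frac{\log n}{\rho n}.
\end{equation}
Let $\mathcal I$ be the Fisher information matrix of the phase coefficients. Then $\mathcal I^{1/2}$ times the coefficient vector of $\widehat\phi-\phi-z$ converges in law to a standard normal vector, so the CRLB is attained.

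If $\sigma<d/(2P-1)$, the same conclusions hold for Step-$1'$ followed by Step-3, at a cost of $O(n\log n)$ operations.
\end{theorem}
\begin{proof} See Appendix A. \end{proof}

For the lower bounds, let $\PP_1$ be the law of \eqref{model} with $\phi$ uniform on the torus $\cP/\cP_\Z$. Let $\PP_0$ be the law obtained when the values $\phi(t)$ are instead independent and uniform modulo one. We compare with $\PP_0$ because, for $\sigma<d/2$, the total energy distinguishes a signal from pure noise while saying nothing about $\phi$. Any accurate estimator distinguishes $\PP_1$ from $\PP_0$, since $\sup_{\psi\in\cP}|\avg_\Omega y\,e(-\psi)|=o(A)$ in $\PP_0$-probability.

\begin{defn}
A \emph{polynomial search of exponent $\tau$} specifies, for each $N$, real-valued polynomials $f_1,\dots,f_T$ in the variables $y(t),\bar y(t)$, where $T\le N^\tau$. Each $f_i$ has at most $N^\tau$ monomials and variance at most one under $\PP_0$, and the degrees are bounded independently of $N$. The search \emph{succeeds} if there are thresholds $b_N$ with
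\[
\PP_0\big(\max_if_i\le b_N\big)\to1,\qquad \PP_1\big(\max_if_i\ge b_N+1\big)\to1 .
\]
We write $\tau^*(\sigma)$ for the infimum of the exponents of successful searches.
\end{defn}

Put $\beta_j=\max(j/2,\,j-1)$, so that $\beta_1=1/2$ and $\beta_j=j-1$ for $j\ge2$. The next theorem is the main result.

\begin{theorem}\label{t2}
Under Assumptions \ref{a1} and \ref{a2}, let $\sigma>1/2$ be a non-integer, $j=\lceil\sigma\rceil$ and $k=\lceil8d/(\sigma-\beta_j)\rceil$. Then
\begin{equation}\label{main}
\frac{\sigma-\beta_j}{32\,k^j(j+1)!}\;p^{j+1}\ \le\ \tau^*(\sigma)\ \le\ \sigma\binom{p+j}{j+1}.
\end{equation}
If $j=d$, then also $\tau^*(\sigma)\ge(\sigma-\beta_d)K_d/4$.

For any search with exponent below one of these lower bounds, there are $\delta>0$ and functions $g_i$ of the noise alone such that $\max_i|f_i(y)-g_i(X)|\le N^{-\delta}$ with probability tending to one, under both $\PP_0$ and $\PP_1$.
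\end{theorem}
\begin{proof} See Appendix C. \end{proof}

The upper bound equals $\sigma K_j/j$, the exponent of Step-1 as $\varepsilon\to0$. The last assertion says that, up to a vanishing error, a search below the lower bound computes numbers that do not depend on $\phi$.

\begin{theorem}\label{t3}
Under Assumptions \ref{a1} and \ref{a2}, $\tau^*(\sigma)\ge\sigma P/2$. If $\sigma<d/(2P)$, then also $\tau^*(\sigma)\le2\sigma P$.
\end{theorem}
\begin{proof} See Appendix C. \end{proof}

In particular, at SNR $n^{-\gamma}$ a search of size $N^\tau=n$ can succeed if $\gamma<1/(2P)$, and cannot if $\gamma>2/P$.

Next consider a single statistic, so that $T=1$, with no limit on the number of monomials. Let $D^*(\sigma)$ be the least degree for which such a statistic succeeds.

\begin{theorem}\label{t4}
Suppose that Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item[(a)] Let $\beta_d<\sigma<d$ and let $D$ be even. If $D>K_d/(d-\sigma)$, some statistic of degree $D$ succeeds. If $D<K_d/(d-\sigma)$, no statistic of degree at most $D$ succeeds.
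\item[(b)] Let $\sigma>3/2$ be a non-integer and $j=\lceil\sigma\rceil$. Then $D^*(\sigma)\sim K_j/(j-\sigma)$ as $p\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix D. \end{proof}

These lower bounds reduce to a counting problem. For $c:\Omega\to\Z$, call $|c|=\sum_t|c(t)|$ its \emph{weight} and the numbers $\sum_tc(t)t^\alpha$, $|\alpha|\le p$, its \emph{moments}. Call $c$ a \emph{relation} if all its moments vanish. Let $R_w$ be the number of relations of weight $w$. Let $R_w^*\ge R_w$ be the largest number of functions of weight $w$ that share the same moments. Define
\[
I^{(j)}_w(N)=\int\Big|\sum_{x\in\{0,\dots,N-1\}^j}e\Big(\sum_{1\le|\alpha|\le p}\theta_\alpha x^\alpha\Big)\Big|^w d\theta ,
\]
where each $\theta_\alpha$ runs over $[0,1]$. By orthogonality, $I_w^{(j)}(N)$ bounds the number of $w$-tuples in any $j$-dimensional cube of side $N$ with prescribed signs and prescribed signed moments. For even $w$ it is the number of solutions of the Parsell--Vinogradov system with $w/2$ points on each side. Guo and Zhang \cite{GZ} proved that, for even $w\ge2$,
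\begin{equation}\label{GZ}
I_w^{(j)}(N)\lesssim N^{\epsilon}\Big(N^{jw/2}+\sum_{i=1}^jN^{iw+j-i-K_i}\Big).
\end{equation}
For $i<j$ we have $iw+j-i-K_i\le(j-1)w$. Hence
\begin{equation}\label{GZ2}
I_w^{(j)}(N)\lesssim N^\epsilon\big(N^{\beta_jw}+N^{jw-K_j}\big).
\end{equation}
Clearly $R_w^*\le I_w^{(d)}(N)$, but this bound is never smaller than $N^{dw/2}$ for $w\ge2$. The following theorem replaces $d$ by a smaller dimension.

\begin{theorem}\label{t5}
Let $1\le j\le d$ and $1\le k\le p$ be integers, and let $1\le w\le p^{j+1}/\big(4k^j(j+1)!\big)$. There is an integer $C=C(d,p)$ such that
\[
R_w^*\lesssim N^{4dw/k}\,I_w^{(j)}(CN).
\]
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

\section{Time Comparison}\label{time}
Table~\ref{tab} evaluates the bounds for images, $d=2$. Its entries are computed from the formulas above; no simulations are reported.

\begin{table}[h]
\centering\footnotesize
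\caption{Exponents of $N$ in the search size, and orders of nonlinearity, for $d=2$}\label{tab}
\begin{tabular}{|c||c|c|c||c|c|}
\hline
&\multicolumn{3}{c||}{Search exponent}&\multicolumn{2}{c|}{Samples per product}\\\hline
$p$&LSE grid&Step-1, $\sigma<1$&Any search, $\sigma>1$&Phase differencing&Step-$1'$ (at most)\\\hline
2&8&$3\sigma$&$\ge2(\sigma-1)$&2&5\\
3&20&$6\sigma$&$\ge5(\sigma-1)$&4&7\\
5&70&$15\sigma$&$\ge17.5(\sigma-1)$&16&11\\
7&168&$28\sigma$&$\ge42(\sigma-1)$&64&15\\
11&572&$66\sigma$&$\ge143(\sigma-1)$&1024&23\\\hline
\end{tabular}
\end{table}

For fixed $\sigma\in(1/2,1)$ the optimal exponent is of order $p^2$, and fitting parts of $p+1$ rows achieves it. For fixed $\sigma\in(1,2)$ it is of order $p^3$, the same order as for the full grid. So for large degree, the threshold of the row method is a barrier for every polynomial search.

For the chirp with a product term, Theorem~\ref{t4}(a) is the sharper statement. When $1<\sigma<2$, the critical order of nonlinearity is exactly $8/(2-\sigma)$. In particular, no single statistic of degree eight or less works below the row threshold.

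If an entry in the last two columns is $w$, the corresponding method runs in near-linear time at SNR down to about $n^{-1/w}$. Step-$1'$ improves on phase differencing for every $p\ge5$.

\section{Conclusion}\label{concl}
Slicing extends to every degree and dimension and gives a fully efficient estimator for all $\sigma<d$. For non-integer $\sigma>1/2$, its cost is optimal among polynomial searches up to a factor in the exponent that does not depend on the degree. The right slices are those of the least dimension that carry enough signal energy.

The lower bounds use no complexity hypothesis, but they concern polynomial searches and not all algorithms. We have treated the complex model in white Gaussian noise. The constants in \eqref{main} are not matched, and the integer values of $\sigma$ are left open. For fixed $\sigma\le1/2$ and large $p$ we obtain only $\sigma P/2\le\tau^*\le\sigma p(p+1)/2$.

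\section*{Appendix A}
\textbf{Proof of Theorem \ref{t1}.} Consider a box $B=\prod_i\{0,\dots,L_i-1\}$ with all $L_i\ge p+1$, and polynomials of degree at most $p$ in each variable. Write $L^\alpha=\prod_iL_i^{\alpha_i}$. The following norms are equivalent, uniformly in the $L_i$: the maximum on $B$, the root mean square on $B$, and $\max_\alpha|\psi_\alpha|L^\alpha$ with coefficients taken in either the monomial or the binomial basis. This follows by rescaling to the unit cube. Consequently $H_B$ is bounded in the maximum norm, and doubling the sides multiplies $\|\psi\|_B$ by at most a constant.

Put $\nu_B=(\log n/\rho|B|)^{1/2}$. Apply the Gaussian tail bound on a net of coefficients with mesh $N^{-C}$, for $C$ large. With probability tending to one,
\begin{equation}\label{noise}
\sup_{\psi\in\cP}\big|\avg_B X(t)e(-\psi(t))\,t^\alpha/L^\alpha\big|\lesssim A\nu_B\qquad(|\alpha|\le p)
\end{equation}
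for all the $O(\log n)$ boxes and slices used by the algorithm. For each of them $\nu_B\to0$. We work on this event.

\begin{lemma}\label{close}
For every $\eta>0$ there is $\eta'>0$ with the following property. If $B$ is a sufficiently large cube, $\deg\chi\le p$ and $\re\avg_Be(\chi)\ge1-\eta'$, then $\dist_B(\chi,0)\le\eta$.
\end{lemma}
\begin{proof}
Let $\eta_1=4^{-p-2}\min(\eta,1)$. Call $t$ bad if $\chi(t)$ is farther than $\eta_1$ from $\Z$. The proportion of bad points in $B$ is $O(\eta'/\eta_1^2)$.

For any $x\in B$ there are $\gtrsim|B|$ steps $h$ with $x+h,\dots,x+(p+1)h\in B$, and each bad point belongs to at most $p+1$ of these progressions. If $\eta'$ is small, some progression has no bad point. The $(p+1)$-st difference of $\chi$ vanishes, so $\chi(x)$ is within $2^{p+1}\eta_1$ of $\Z$.

Let $r(x)$ be the representative of $\chi(x)$ in $(-\frac12,\frac12]$. Its differences of total order $p+1$ inside $B$ are integers of modulus at most $4^{p+1}\eta_1<1$, and hence vanish. By Newton's formula, $r$ agrees on $B$ with a polynomial of degree at most $p$. The polynomial $\chi-r$ is integer-valued on $B$, so its binomial coefficients are integers.
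\end{proof}

\emph{Steps 1 and 2.} The grid has $O(L^{K_j})$ points, and a fast Fourier transform evaluates all the scores in $O(L^{K_j}\log n)$ operations. Some grid point is within $O(1/G)$ of $\phi(\cdot,v)$ modulo one throughout the slice. By \eqref{noise}, the maximiser satisfies
\[
\re\avg e\big(\phi(\cdot,v)-\widehat\psi_v\big)\ge1-O(G^{-2})-o(1).
\]
Given $\eta$, take $G$ large. By Lemma~\ref{close}, $\widehat\psi_v-\phi(\cdot,v)$ is an integer-valued polynomial plus a polynomial bounded by $\eta$ on the slice.

The Lagrange polynomials $\ell_{v'}$ are integer-valued because their nodes are consecutive integers, and interpolation reproduces $\phi$. So the interpolant minus $\phi$ is an integer-valued polynomial plus a polynomial bounded by $\eta$ on the initial box. Truncation in the binomial basis fixes $\phi$, preserves integer values, and is bounded in the norms above. Thus $\dist_B(\psi,\phi)\lesssim\eta$ on the initial box.

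\emph{Step 3.} Suppose that $\phi-\psi\equiv\Delta$ modulo $\cP_\Z$, with $\|\Delta\|_B$ small. Then $y\,e(-\psi)=Ae(\Delta)+Xe(-\psi)$. Hence $\widehat A=A(1+O(\|\Delta\|_B^2+\nu_B))$ and
\begin{equation}\label{lin}
H_B\im(y\,e(-\psi))=2\pi A\Delta+O(A\|\Delta\|_B^3)+H_B\im(Xe(-\psi)).
\end{equation}
The last term is $O(A\nu_B)$ by \eqref{noise}. So the error after an update is $O(\|\Delta\|_B^3+\nu_B)$. If $\eta$ is a small enough constant, each update undoes the loss from the preceding doubling. On $\Omega$, each update halves the error up to $O(\nu_\Omega)$. The error before the last update is therefore $O(\nu_\Omega)$.

For $B=\Omega$, the average in \eqref{noise} is a trigonometric polynomial of degree at most $N^{|\gamma|}$ in the coefficient of $t^\gamma$. By Bernstein's inequality, replacing $\psi$ by $\phi$ changes it by $O(A\nu_\Omega\|\Delta\|_\Omega)$. Using this in \eqref{lin} for the last update gives \eqref{expansion}. There are $O(\log n)$ updates, each costing $O(n)$.

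The variables $\im(Xe(-\phi))$ are independent $N(0,\frac12)$. So the leading term in \eqref{expansion} has Gaussian coefficients whose inverse covariance matrix is
\[
\Big(8\pi^2\rho\sum_t\binom t\alpha\binom t\gamma\Big)_{\alpha,\gamma}=\mathcal I .
\]
The amplitude is orthogonal to the phase coefficients in the Fisher metric. In that metric the remainder has size $O(\log n/\sqrt{\rho n})=o(1)$.

\emph{Step $1'$.} By \eqref{pte}, $m\phi(x)=-\sum_{a\ge1}c_a\phi(x+ah)$. Circular symmetry of the noise gives $\E Z(x)=A^{2P-m}e(m\phi(x))$. Each summand of $Z(x)$ has bounded variance and shares samples with $O(1)$ others, so $\Var Z(x)=O(1/n)$. Now $n\rho^{2P-1}$ is a positive power of $N$. By Chebyshev's inequality there is $\delta>0$ such that, with probability tending to one, $\arg Z/2\pi$ is within $N^{-\delta}$ of $m\phi$ modulo one at all $O(\log n)$ points used.

We claim that after stage $l$, the polynomial $m\phi-\chi$ is a member of $\cP_\Z$ plus a polynomial that is $O(N^{-\delta})$ on $[0,2^lp]^d$, uniformly in $l$. For $l=0$ this follows from Newton's formula. At the next stage the small polynomial is still $O(N^{-\delta})$ on the doubled cube. The reduced residuals therefore equal its values up to $N^{-\delta}$. The least squares fit removes it and leaves a new error $O(N^{-\delta})$, with a constant that does not depend on the old error. This proves the claim.

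Hence one of the $O(1)$ candidates is within $O(N^{-\delta})$ of $\phi$ in $\dist_\Omega$. By \eqref{noise} and Lemma~\ref{close}, the selected candidate is within $\eta$ of $\phi$, and the analysis of Step-3 applies. Each $Z(x)$ costs $O(n)$ operations. \qed

\section*{Appendix B}
\textbf{Proof of Theorem \ref{t5}.} The case $j=d$ follows from $R_w^*\le I_w^{(d)}(N)$, so let $j<d$. Put $a=\lfloor p/k\rfloor\ge1$ and $\mathbf v(t)=(t^\alpha)_{|\alpha|\le a}$. Span, basis and rank of a set of points refer to these vectors. Distinct points have non-proportional vectors.

\begin{lemma}\label{rank}
The support $Z$ of a relation has rank $r\le2|Z|/k$.
\end{lemma}
\begin{proof}
Let $s=\lfloor(k-1)/2\rfloor$. Choose a basis $B_1$ of $Z$, then a basis $B_2$ of $Z\setminus B_1$, and so on up to $B_s$. Let $Z'$ be what remains. We claim that $Z'$ spans $Z$.

Suppose that $z\in Z$ is outside the span of $Z'$. Each $B_i\setminus\{z\}$ is a union of at most two sets that do not span $z$. Indeed, one set suffices if $z\in B_i$ or if $B_i$ does not span $z$. Otherwise the unique expansion of $\mathbf v(z)$ in $B_i$ involves at least two points, and we split $B_i$ into two parts that separate them.

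Thus $Z\setminus\{z\}$ is a union of at most $2s+1\le k$ sets that do not span $z$. For each of them, some polynomial of degree at most $a$ vanishes on the set but not at $z$. The product $\psi$ of these polynomials has degree at most $p$. For our relation $c$ this gives $0=\sum_tc(t)\psi(t)=c(z)\psi(z)\ne0$, a contradiction.

So $Z'$ and every $B_i$ have rank $r$, and $|Z|\ge(s+1)r\ge kr/2$.
\end{proof}

Fix $c^\circ$ of weight $w$, and let $c$ be any function of weight $w$ with the same moments. Then $c-c^\circ$ is a relation whose support $Z$ has at most $2w$ points. By Lemma~\ref{rank}, a basis $B$ of $Z$ has $r\le4w/k$ points. There are $O(N^{4dw/k})$ possible sets $B$, and we count the functions $c$ for a fixed one.

Let $V\subset\mathbb C^d$ be the common zero set of the polynomials of degree at most $a$ that vanish on $B$. Then $Z\subset V$. The polynomials of degree at most $a$, restricted to $V$, form a space of dimension at most $r$. If $\dim V\ge j+1$, some $j+1$ coordinates would be algebraically independent on a component of $V$. That space would then have dimension at least
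\[
\binom{a+j+1}{j+1}\ge\frac{(a+1)^{j+1}}{(j+1)!}>\frac{(p/k)^{j+1}}{(j+1)!}\ge\frac{4w}k\ge r .
\]
Hence $\dim V\le j$.

We next construct an integer linear map $\pi:\mathbb C^d\to\mathbb C^j$ with bounded entries and bounded fibres on $V$. We use B\'ezout's inequality \cite{Hei}: the degrees of the irreducible components of $V$ sum to at most $a^d$, and intersecting with a hyperplane does not increase this sum.

Let $V_\infty$ be the set of points at infinity of the projective closure of $V$. Its dimension is at most $j-1$. Choose linear forms $\pi_1,\dots,\pi_j$ in turn, so that $\pi_i$ vanishes identically on no component of $V_\infty\cap\{\pi_1=\dots=\pi_{i-1}=0\}$. There are at most $a^d$ such components. At most $d-1$ of the forms $t_1+\lambda t_2+\dots+\lambda^{d-1}t_d$ vanish at a given projective point, so a form with an integer $1\le\lambda\le da^d$ will do.

After $j$ steps the intersection is empty. A fibre of $\pi=(\pi_1,\dots,\pi_j)$ on $V$ cannot contain a curve, since the curve would have a point at infinity in that intersection. So every fibre is finite, and by B\'ezout's inequality it has at most $a^d$ points.

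Finally, write $c$ as a list of $w$ signed points, positive points first. The signs are determined by $w$ and the zeroth moment. The points lie in $V\cup\supp c^\circ$, on which $\pi$ has fibres of size at most $a^d+w$. Their images lie in a fixed cube of side $CN$ in $\Z^j$. The signed moments of the images are prescribed, because $\psi\circ\pi\in\cP$ whenever $\deg\psi\le p$. There are therefore at most $I_w^{(j)}(CN)$ image lists, each with $O(1)$ preimages. \qed

\section*{Appendix C}
For $u\in\mathbb C^\Omega$ with all $|u(t)|=1$, write $u^c=\prod_tu(t)^{c(t)}$. Under either law $y=Au+X$, with $u$ independent of $X$. Under $\PP_1$, $\E u^c$ is one if $c$ is a relation and zero otherwise. Under $\PP_0$ it is zero unless $c=0$.

A polynomial $f$ of degree at most $D$ has an expansion
\begin{equation}\label{exp}
f(Au+X)=g_0(X)+\sum_{w=1}^DF_w,\qquad F_w=\sum_{|c|=w}g_c(X)\,u^c .
\end{equation}
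Put $Q_w(X)=\sum_{|c|=w}|g_c(X)|^2$.

\begin{lemma}\label{coef}
If $f$ has variance at most one under $\PP_0$, then $\E Q_w^q\lesssim\rho^{wq}$ for all fixed integers $w,q\ge1$.
\end{lemma}
\begin{proof}
Consider one site. For a polynomial $h$ in $y,\bar y$ of degree at most $D$, write $h(Au+x)=\sum_l(\Pi_lh)(x)u^l$. Every term of $\Pi_lh$ contains the factor $A^{|l|}$. The $L^2(\PP_0)$ norm of $h$ is equivalent to its coefficient norm, uniformly for $A\in[0,1]$. Hence $\Pi_l$ has norm $O(A^{|l|})$ as a map into Gaussian $L^2$. Also, $\Pi_l1=0$ for $l\ne0$, while $\Pi_0$ fixes constants and preserves means.

Take the Hoeffding decomposition $f=\sum_{|S|\le D}f_S$ under $\PP_0$. Here $f_S$ depends only on the sites in $S$ and has mean zero in each of them. Then
\[
g_c=\sum_{S\supset\supp c}\Big(\bigotimes_{t\in S}\Pi_{c(t)}\Big)f_S .
\]
The summands are orthogonal, since the one indexed by $S$ has mean zero in each site of $S\setminus\supp c$. So $\E|g_c|^2\lesssim\rho^{|c|}\sum_{S\supset\supp c}\|f_S\|_2^2$. Each $S$ contains the support of $O(1)$ functions of weight $w$. Summing over $c$ gives $\E Q_w\lesssim\rho^w$.

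For polynomials of bounded degree in Gaussian variables, $\|g\|_{2q}\lesssim\|g\|_2$, with a constant independent of the number of variables \cite[Ch.~5]{Jan}. Therefore $\|Q_w\|_q\le\sum_{|c|=w}\|g_c\|_{2q}^2\lesssim\rho^w$.
\end{proof}

\begin{lemma}\label{moment}
Under either law, $\E\big(|F_w|^{2q}\mid X\big)\lesssim Q_w^q\,\max_{0\le s\le2qw}R_s^{1/2}$.
\end{lemma}
\begin{proof}
The moment is at most $\sum\prod_{i=1}^{2q}|g_{c_i}|$, summed over the tuples for which
\[
c_1+\dots+c_q-c_{q+1}-\dots-c_{2q}
\]
is a relation. Represent each $c$ by one fixed list of $w$ signed points. Regard $|g_c|$ as a function on lists, equal to zero on lists that are not representatives. Reverse the signs in the last $q$ lists.

Now pair off entries with the same point and opposite signs until no such pair remains. Partners lie in different lists, because there is no cancellation within a list. The unpaired entries form a relation of some weight $s\le2qw$. There are $O(1)$ patterns of signs and pairings, and we fix one.

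Fix also the values $z=(z_1,\dots,z_{2q})$ of the unpaired entries, where $z_i$ collects those of the $i$th list. Every remaining variable occurs in exactly two factors. Apply the Cauchy--Schwarz inequality to these variables one at a time. This bounds the sum over them by $\prod_iU_i(z_i)$, where $U_i(z_i)$ is the $\ell^2$ norm of the $i$th factor in its paired entries. Note that $\sum_{z_i}U_i(z_i)^2\le Q_w$.

Only $O(R_s)$ values of $z$ are admissible. One more application of Cauchy--Schwarz gives
\[
\sum_{z\text{ admissible}}\prod_iU_i(z_i)\lesssim R_s^{1/2}\prod_{i=1}^{2q}\Big(\sum_{z_i}U_i(z_i)^2\Big)^{1/2}\le R_s^{1/2}Q_w^q .\qedhere
\]
\end{proof}

\begin{lemma}\label{transfer}
Let $W\ge0$ be an integer and $0\le\beta<\sigma$. Suppose that $R_s\lesssim N^{\beta s+\epsilon}$ for all $s\le2W$. Then every search of exponent $\tau<(\sigma-\beta)(W+1)/2$ satisfies the last assertion of Theorem~\ref{t2}, and does not succeed.
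\end{lemma}
\begin{proof}
Expand a statistic of the search as in \eqref{exp}. If $w\le W$, take $q=\lfloor W/w\rfloor$, so that $(W+1)/2\le qw\le W$. Lemmas~\ref{coef} and \ref{moment} and Markov's inequality give
\[
\PP(|F_w|>N^{-2\delta})\lesssim N^{4W\delta+\epsilon-(\sigma-\beta)(W+1)/2}.
\]
This is $o(N^{-\tau})$ if $\delta$ and $\epsilon$ are small.

If $w>W$, then $\sigma w>\tau$. Only $O(N^\tau)$ of the $g_c$ are non-zero, so $|F_w|^2\lesssim N^\tau Q_w$. Hence $\E|F_w|^{2q}\lesssim N^{(\tau-\sigma w)q}$ for every fixed $q$. Taking $\delta$ small and $q$ large again gives probability $o(N^{-\tau})$.

A union bound over $w$ and over the statistics shows that, with probability tending to one, each statistic is within $N^{-\delta}$ of its own term $g_0(X)$. Couple $\PP_0$ and $\PP_1$ by using the same noise. The two maxima then differ by at most $2N^{-\delta}$ with probability tending to one, which rules out success.
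\end{proof}

\noindent\textbf{Proof of Theorem \ref{t2}.} Put
\[
W=\Big\lfloor\frac{p^{j+1}}{8k^j(j+1)!}\Big\rfloor,\qquad \beta=\frac{\sigma+\beta_j}2 .
\]
Relations have even weight, and $2W\le K_j$. If $k\le p$, then Theorem~\ref{t5} and \eqref{GZ2} give
\[
R_s\lesssim N^{(4d/k+\beta_j)s+\epsilon}\le N^{\beta s+\epsilon}\qquad(s\le2W).
\]
If $k>p$, then $2W<p$. There is then no non-zero relation of weight at most $2W$, since a product of fewer than $p$ affine functions would isolate one point of its support. In both cases Lemma~\ref{transfer} gives the lower bound in \eqref{main}.

If $j=d$, then $R_s\le I_s^{(d)}(N)\lesssim N^{\beta_ds+\epsilon}$ for even $s\le K_d$. Lemma~\ref{transfer} with $W=\lfloor K_d/2\rfloor$ and $\beta=\beta_d$ gives the second lower bound.

For the upper bound, take one slice $B$ and the grid of Step-1, and use the statistics $|B|^{-1/2}\re\sum_By\,e(-\psi)$. Under $\PP_0$ they are centred and uniformly sub-Gaussian, with variance at most one. Their maximum is thus $O(\sqrt{\log n})$ with probability tending to one. Under $\PP_1$ the grid point nearest to $\phi$ has a score $\gtrsim N^{\varepsilon/2}$, again with probability tending to one. There are $O(L^{K_j})$ statistics, each with $2L^j$ monomials. Letting $\varepsilon\to0$ gives $\tau^*\le\sigma K_j/j$. This argument is valid for every $\sigma<j\le d$. \qed

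\medskip\noindent\textbf{Proof of Theorem \ref{t3}.} Push a non-zero relation forward by an integer linear form that is injective on its support. The result is a one-dimensional relation of the same weight, so that weight is at least $2P$. Lemma~\ref{transfer} with $W=P-1$ and $\beta=0$ gives $\tau^*\ge\sigma P/2$.

Now let $2P\sigma+\varepsilon<d$ and $\mathbf e=(1,0,\dots,0)$. Choose a set $B$ of $\lceil N^{2P\sigma+\varepsilon}\rceil$ points $x\in\Omega$ with $x+b\mathbf e\in\Omega$. With the integers of \eqref{pte}, put
\[
f=\re\sum_{x\in B}\ \prod_{a=0}^by(x+a\mathbf e)^{[c_a]} .
\]
Its mean is zero under $\PP_0$, and is $\rho^P|B|$ for every polynomial phase. Each summand shares samples with $O(1)$ others, so the variance is $O(|B|)$ in both cases. Since $\rho^{2P}|B|\to\infty$, a suitable multiple of $f$ succeeds. It has $O(|B|)$ monomials. Let $\varepsilon\to0$. \qed

\section*{Appendix D}
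\textbf{Proof of Theorem \ref{t4}.} We handle odd moments by the Cauchy--Schwarz inequality:
\begin{equation}\label{odd}
I_w\le(I_{w-1}I_{w+1})^{1/2},\qquad I_0=1 .
\end{equation}

\emph{Upper bounds.} Let $\beta_j<\sigma<j\le d$, and let $D$ be even with $\gamma:=(j-\sigma)D-K_j>0$. We construct a successful statistic of degree $D$; this gives the upper bounds in both (a) and (b). Write $I_w=I^{(j)}_w(N)$. Let $\mathcal R$ be the set of relations of weight $D$ that take values in $\{0,\pm1\}$ and are supported on a fixed $j$-dimensional coordinate slice of $\Omega$.

A tuple of $D/2$ points of the slice has $O(N^{K_j})$ possible moment vectors. By Cauchy--Schwarz, $I_D\gtrsim N^{jD-K_j}$. The number of solutions in which two of the $D$ points coincide is $O(N^jI_{D-2})$. By \eqref{GZ2} and $j\le2\beta_j$, this is
\[
\lesssim N^\epsilon\big(N^{\beta_jD}+N^{jD-K_j-j}\big)=o(N^{jD-K_j}),
\]
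because $\beta_jD<\sigma D<jD-K_j$. Hence $|\mathcal R|\gtrsim N^{jD-K_j}$, that is, $\rho^D|\mathcal R|\gtrsim N^\gamma$.

Put $f=\sum_{c\in\mathcal R}\prod_ty(t)^{[c(t)]}$. This is real, since $\mathcal R=-\mathcal R$. Under $\PP_0$ its summands are centred and orthogonal, so its variance is $(1+\rho)^D|\mathcal R|$.

Under $\PP_1$ we may take $\phi=0$, because each $c$ is a relation and the noise is circular. Then
\[
f=\sum_{c'}A^{D-|c'|}\,\mu(c')\prod_tX(t)^{[c'(t)]},
\]
where $\mu(c')$ counts the members of $\mathcal R$ that agree with $c'$ on $\supp c'$. The mean of $f$ is $A^D|\mathcal R|$. Moreover $\mu(c')\le I_{D-|c'|}$ and $\sum_{c'}\mu(c')=2^D|\mathcal R|$. By orthogonality,
\[
\Var f\lesssim|\mathcal R|\sum_{w=0}^{D-1}\rho^wI_w .
\]
For even $w$, \eqref{GZ2} gives $\rho^wI_w\lesssim N^\epsilon(1+N^{\gamma-(j-\sigma)(D-w)})$. Together with \eqref{odd}, this shows that every term with $w<D$ is $o(N^\gamma)$. So both variances are $o(\rho^D|\mathcal R|^2)$, which is the squared difference of the means. A suitable multiple of $f$ therefore succeeds.

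\emph{Lower bounds.} Under $\PP_1$, $u^c$ and $u^{c'}$ are equal if $c$ and $c'$ have the same moments, and orthogonal otherwise. Under $\PP_0$ they are orthogonal whenever $c\neq c'$. Cauchy--Schwarz and Lemma~\ref{coef} give $\E|F_w|^2\lesssim\rho^wR_w^*$ under both laws. By the coupling in Lemma~\ref{transfer}, no statistic of degree at most $D$ succeeds if
\begin{equation}\label{crit}
\rho^wR_w^*\to0\qquad\text{for }1\le w\le D .
\end{equation}

In case (a), let $D<K_d/(d-\sigma)$ be even. By \eqref{GZ2}, $\rho^wI_w^{(d)}(N)$ is bounded by a negative power of $N$ for even $w$ with $2\le w\le D$. By \eqref{odd} the same holds for odd $w<D$. This gives \eqref{crit}.

In case (b) we may assume that $j<d$, since (a) covers $j=d$. Fix $\eta\in(0,1)$ and let $D\le(1-\eta)K_j/(j-\sigma)$ be even. Put
\[
\sigma'=\max\Big\{\frac{j+1}2,\ j-1,\ \sigma-\frac{\eta(j-\sigma)}2\Big\}.
\]
Since $\sigma>3/2$, we have $\sigma'<\sigma$. Apply \eqref{GZ} in dimension $j+1$ with even $2\le w\le D$. For large $p$ its exponents are bounded as follows:
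\begin{itemize}
\item the first exponent is $(j+1)w/2\le\sigma'w$;
\item those with $i\le j-1$ are at most $(j-1)w\le\sigma'w$;
\item the one with $i=j$ is $jw+1-K_j\le\sigma'w$, because $K_j-1\ge(1+\eta/2)(j-\sigma)w$;
\item the one with $i=j+1$ is negative, because $K_{j+1}$ has order $p^{j+2}$ while $D$ is at most of order $p^{j+1}$.
\end{itemize}
With \eqref{odd}, this gives $I_w^{(j+1)}(CN)\lesssim N^{\sigma'w+\epsilon}$ for all $w\le D$.

Choose $k$, independently of $p$, so that $4d/k<\sigma-\sigma'$. For large $p$ we have $k\le p$ and $D\le p^{j+2}/(4k^{j+1}(j+2)!)$. Theorem~\ref{t5}, with $j+1$ in place of $j$, then gives \eqref{crit}. Since $\eta$ is arbitrary, (b) follows. \qed

\end{document}
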